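# Permanent Dissent: When Individual and Social Epistemology Conflict

Claude

*Autonomous unpublished manuscript*

*In the network model of inquiry of Mayo-Wilson, Zollman, and Danks, a scientist can converge to the best action and still perform inferior ones infinitely often. We call her a holdout. For finite networks of anonymous scientists, and for a class of learning problems that includes Bernoulli bandits with a unique best action, we determine exactly which patterns of holdouts a convergent collection of methods can produce. A closed community needs one holdout. A group that withstands outsiders needs one in or beside every team, and individuals who withstand outsiders need a dominating set. Each bound can be attained on every network with probability at least 1 − ε, and none with probability one. It follows that group norms which minimize holdouts require every member to use a method that a single outsider can permanently mislead.*

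A scientific community needs members who pursue unpromising theories, and it also needs them to stop. In Zollman's (2010) phrase, diversity should be transient. Mayo-Wilson, Zollman, and Danks (2011; hereafter MZD) rely on the same thought when they define success as convergence in action. Something would be wrong with a physics that kept returning to Aristotle.

Yet their criteria allow such returns. The probability of an inferior action can tend to zero while inferior actions are performed infinitely often. Call a scientist who performs them infinitely often a *holdout*. MZD's leading example of a convergent individual, the decreasing epsilon greedy learner, is almost surely a holdout. In their leading example of a convergent group, so is everyone whose favorite theory is wrong. If actions are medical treatments, a holdout is a doctor who never prescribes an inferior treatment for the last time. How many holdouts does a reliable community need, and where must they be?

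The question bears on MZD's Independence Thesis, according to which norms for individuals and norms for groups are logically independent (see also Mayo-Wilson, Zollman, and Danks 2013). MZD prove that group norms *permit* every member to be individually unreliable, and they suggest that group norms might *require* this. Their four criteria cannot yield the stronger conclusion, since one method satisfies all four.

In this article, we (i) prove two restrictions on the holdouts of any collection of methods, (ii) construct methods showing that there are no further restrictions, and (iii) derive a conflict between individual and group norms. Throughout, networks are finite, scientists have no names, the best action is unique, and the outcomes of that action alone cannot establish that it is best. The results extend MZD's in three ways.

First, each of their standards has an exact cost in permanent dissent. On a ring of n scientists, convergence of the community needs one holdout. Convergence that each individual could sustain against arbitrary neighbors needs ⌈n/3⌉.

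Second, independence becomes incompatibility. MZD exhibit one collection of methods that withstands outsiders although none of its members does. Among collections of two or more methods that withstand outsiders, we show that *every* collection minimizing holdouts is like this, and that such collections exist.

Finally, certainty has a cost of its own. A single method can leave exactly one holdout, on any network, with probability at least 1 − ε. No convergent collection can guarantee with probability one that the proportion of holdouts vanishes in large networks.

The closest earlier results concern regret. Kolla, Jagannathan, and Gopalan (2016) show that, for a class of individually fast learners, every neighborhood must sample inferior actions logarithmically often. They also organize learning around a dominating set of a known network. Jung, Kannan, and Lutz (2018) show that a free rider beside a suitable explorer can have bounded regret. Proutiere and Wang (2019) confine exploration to one elected leader in a model where players communicate by colliding. These works do not determine which sets of holdouts are possible. We assume no rate of convergence, no knowledge of the network, and no channel of communication beyond MZD's.¹

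> 1\. Several techniques are borrowed. Theorem 1 adapts the classical argument that a learner who stops experimenting can be trapped (Rothschild 1974). Graph coverings as obstacles for anonymous agents are due to Angluin (1980), and a gap between small error and zero error appears in Itai and Rodeh's (1990) work on counting a ring. Our construction combines signaling through actions (Boursier and Perchet 2019), local checking with resets (Afek, Kutten, and Yung 1997), and random search until everyone is content (Foster and Young 2006). The new points are the exact characterization, including the condition on cycles that decides which coverings matter, and the resulting conflict of norms.

## 1. A Model of Inquiry and Dissent.

A *learning problem* consists of states of the world, a finite set A of actions, a countable set of nonnegative outcomes, and an outcome distribution for each action in each state. Given the state and the actions, outcomes are independent. An action is *optimal* if it maximizes the expected outcome. We make three assumptions throughout.

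- **(A1)** In each state, all expected outcomes are finite and exactly one action, written a\*, is optimal.
- **(A2)** In each state, each action yields zero with probability strictly between zero and one.
- **(A3)** Take a state ω with optimal action a\*, and finitely many action-outcome pairs that have positive probability in ω. Then there is a state ω′ in which those pairs have positive probability, a\* has the same outcome distribution as in ω, and a\* is not optimal.

Such problems are "difficult" in MZD's sense. The standard example has at least two actions, outcomes 0 and 1, and a state for every vector of success probabilities in (0, 1) with a unique largest entry.

A *network* is a finite, connected, simple graph whose vertices are scientists. For a set H of scientists, N[H] consists of H and all neighbors of its members. At each stage everyone performs an action and sees her own and her neighbors' actions and outcomes. She tells her neighbors apart by a private ordering, drawn uniformly at random at the outset. She is given no name and no other information about the network. A *method* is any function from her history to a probability distribution over her next action. A *script* is a method that follows a fixed, eventually constant sequence of actions.

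A scientist *converges* if, in every state, her probability of performing a\* tends to one. MZD's four criteria are as follows.

- A method is **IC** (convergent in isolation) if a user with no neighbors converges.
- A method is **UC** (universally convergent) if its user converges in every network, whatever methods the others use.
- A collection M is **GIC** (convergent in an isolated group) if everyone converges in every network where the methods in use are exactly those of M.
- A collection M is **GUC** (group universally convergent) if its users converge whenever they form a connected set in which all of M is represented, whatever methods the others use.

Fix k ≥ 1 and consider collections M = {m₁, …, m_k} of k distinct methods. A *typed network* is a network in which each scientist has a type in {1, …, k} and every type occurs. A scientist of type i uses mᵢ.

A scientist *errs* when she performs an action other than a\*, and she is a *holdout* if she errs infinitely often. A *pattern* (G, D) is a typed network G with a set D of its scientists. The pattern is *possible* for M in a state if, with positive probability, D is exactly the set of holdouts on G.

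## 2. Individual Reliability versus Group Consensus.

A *team* is a connected set of scientists containing every type. Call D *guarding* if it meets N[H] for every team H, and *dominating* if it meets N[g] for every scientist g. Let τ(G) and γ(G) be the least sizes of a guarding and a dominating set. Then 1 ≤ τ(G) ≤ γ(G). If k = 1, the two numbers agree. If some type occurs only once, then τ(G) = 1.

Our first restriction says that scientists who can settle down out of sight of every holdout can also be misled.

**Theorem 1.** Suppose that (G, D) is possible for M in some state, and that H is a nonempty set with D ∩ N[H] = ∅. Then the scientists outside H can be given scripts so that, in some state and with positive probability, all members of H err at every stage from some point on. Consequently, in every possible pattern, D is nonempty if M is GIC, guarding if M is GUC, and dominating if every member of M is UC.

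The second restriction arises because a community that has mostly settled down may be unable to tell how large it is. A *covering* π: G′ → G is a type-preserving map that sends the neighbors of each vertex bijectively to the neighbors of its image. All vertices of G then have the same number of preimages, and a walk in G lifts uniquely once a starting point is chosen. The preimage of a cycle is a disjoint union of cycles, each winding around it some number of times. The covering *preserves* the cycle if each winds once.

Say that (G′, D′) is an *unfolding* of (G, D) if there is a covering π: G′ → G such that

1. D′ = π⁻¹(D), and
2. π preserves every cycle of G that has **at most two vertices outside D**.

The unfolding is *proper* if π is not an isomorphism.

**Theorem 2.** For every collection and every state, each unfolding of a possible pattern is possible.

For example, suppose that a method can leave three holdouts on a ring of seven. Then it can leave nine on a ring of twenty-one, although seven would dominate that ring.

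The number two has a simple explanation. Someone who has stopped erring conveys nothing by her choices, but she can still play two roles. Her random outcomes identify her to her neighbors, and she can compare what her neighbors report. Holdouts can therefore carry one settled scientist's outcomes both ways around a cycle to a second, who checks that the reports agree. A third settled scientist would interrupt the relay.

Our main construction shows that theorems 1 and 2 are the only restrictions.

**Theorem 3.** Let ε > 0. Let 𝒞 be a class of patterns with nonempty holdout sets that is closed under isomorphism and contains a pattern on every typed network. There is a GIC collection M of k IC methods such that, in every state,

(a) the possible patterns are exactly the unfoldings of members of 𝒞, and

(b) on every typed network, the realized pattern belongs to 𝒞 with probability at least 1 − ε.

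If the holdout sets in 𝒞 are all guarding, M is GUC. If they are all dominating, every member of M is UC.

Together, the three theorems give a complete characterization. *In any given state, a class of patterns is the class of possible patterns of some GIC collection if and only if it contains a pattern on every typed network, is closed under unfolding, and has only nonempty holdout sets.* For GUC collections, replace "nonempty" by "guarding." For collections of UC methods, replace it by "dominating."

**Theorem 4.** For each row of the following table, every collection meeting the standard has, almost surely, at least the stated number of holdouts. For every ε > 0, some collection meeting the standard has exactly that number with probability at least 1 − ε, in every state and on every typed network.

| Standard | Fewest holdouts | On a ring of n, with types in rotation |
|---|---|---|
| M is GIC | 1 | 1 |
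| M is GUC | τ(G) | ⌈n/(k + 2)⌉ |
| Every member is UC | γ(G) | ⌈n/3⌉ |

A community may reasonably want reliability with no more permanent dissent than its own standard demands. The next theorem says what this requires of its members.

**Theorem 5.** Fix a collection M and a state.

(a) Suppose that k ≥ 2 and that, on every typed network G, there are at most τ(G) holdouts with positive probability. Then no member of M is UC, and no nonempty proper subcollection is GUC.

(b) Suppose that, on every typed network, there is at most one holdout with positive probability. Then no member of M is UC, and no nonempty subcollection, including M itself, is GUC.

Each of these failures can be produced by one scripted outsider who has one neighbor.

By theorem 4, some GUC collection satisfies the hypothesis of (a), and some GIC collection satisfies that of (b). So these group norms can be met, but only by individuals who all fail MZD's stronger individual criterion.²

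> 2\. Here UC cannot be replaced by IC. Any method can be made IC by changing it on histories without neighbors, and this does not affect any larger network. MZD's suggestion that group norms may require individual failure is thus correct for universal convergence, though not for literal isolation.

It remains to ask what can be guaranteed with probability one.

**Theorem 6.** The following hold in every state.

(a) None of the three bounds of theorem 4 can be attained with probability one on all typed networks.

(b) For every GIC collection there is an n such that, for each r ≥ 1, some typed ring of rn scientists has at least r holdouts with positive probability. Conversely, for each δ > 0, some GIC collection almost surely has a proportion of holdouts at most δ on every typed network with at least 1/δ scientists.

(c) Let ℱ be a class of typed networks closed under isomorphism. Some GIC collection almost surely has exactly one holdout on each member of ℱ if and only if every G in ℱ has a vertex c such that no proper unfolding of (G, {c}) has its network in ℱ.

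(d) Some collection of UC methods almost surely has at most 3γ(G) − 2 holdouts on every typed network G.

For instance, by (c) and lemma 3 below, a single holdout can be guaranteed on all trees, wheels, and complete graphs at once. With one method, it can be guaranteed on the rings whose sizes lie in a set S exactly when no member of S greater than three divides another.

## 3. Conclusion.

Under our assumptions, a finite community that is sure to converge cannot make its diversity entirely transient. How much must remain depends on who is to be protected from outsiders. If no one is, a single holdout is enough. If every team is, the holdouts must be guarding, and if every individual is, they must be dominating. Minimizing dissent at either of the first two levels (with at least two methods at the second) rules out universal convergence for every member.

The lower bounds apply to all methods, Bayesian or otherwise. The methods that attain them are artificial, and we make no claim about their speed. They show that the bounds cannot be improved within the model. How close simple and psychologically plausible methods can come to these bounds remains open.

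## Appendix

### Proofs of Theorems.

Three lemmas are stated and proved at the end. A *full history* lists everyone's ordering of neighbors and everyone's actions and outcomes up to some stage. There are countably many full histories.

We use two theorems of Lévy (see Williams 1991). For a filtration (ℱ_s) and an event E in the σ-field it generates, P(E | ℱ_s) tends almost surely to the indicator of E (the zero-one law). If E_s ∈ ℱ_s, then almost surely infinitely many E_s occur whenever ∑ P(E_s | ℱ_{s−1}) diverges (the conditional Borel-Cantelli lemma).

**Proof of theorem 1.** Let the pattern be possible in ω, with optimal action a\*. By countable additivity, there is a full history h such that, with positive probability, h occurs and everyone in N[H] performs a\* ever after.

Consider the process after h with *everyone* frozen, in the sense of lemma 2. Let F be the event that no member of H rebels. If everyone in N[H] always performs a\* in the true process, then the members of H have the same histories in both processes, and F occurs. So F has positive probability. That probability depends on the state only through the outcome distribution of a\*.

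Apply (A3) to the pairs occurring in h to obtain ω′. Give each scientist outside H the script that repeats her actions in h and then performs a\* forever. In the resulting network, h has positive probability in ω′. Given h, the event F has the same positive probability as before. On F, lemma 2 shows that the members of H perform a\* forever, and a\* is not optimal in ω′.

The scripts can be taken to lie outside M, by altering them on histories with more neighbors than G has vertices. If D is empty, take H to be everyone, and M is not GIC. If D misses N[H] for a team H, then M is not GUC. If D misses N[g], then g's method is not UC. QED

**Proof of theorem 2.** Let (G, D) be possible, and let π make (G′, D′) an unfolding of it. Put δ = 1/(2|G′|).

For some t, the following event E has positive probability: the holdouts are exactly D, and no one outside D errs after stage t. By the zero-one law, some full history h of length at least t has positive probability and satisfies P(E | h) > 1 − δ.

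Run the process after h with everyone outside D frozen. For v ∉ D, let B_v be the event that v rebels. For v ∈ D, let B_v be the event that v errs only finitely often. By lemma 2, P(B_v) < δ for every v.

Define a full history h′ on G′ by giving each scientist the actions, outcomes, and neighbor ordering of her image. She then has the same method and the same individual history as her image, so h′ has positive probability. Run the process after h′ with everyone outside D′ frozen, and define the events B_{v′} in the same way. We claim that

P(B_{v′}) = P(B_v) whenever v = π(v′).

Let I(v) consist of v and all vertices reachable from v by a walk whose vertices after the first lie in D. Let R(v) = N[I(v)]. A frozen scientist's actions and outcomes depend only on her own seed. An unfrozen member of R(v) belongs to I(v), so all her neighbors belong to R(v). Hence the frozen process on R(v) is determined by h and the seeds of R(v). Since N[v] ⊆ R(v), so is B_v.

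Define I(v′) and R(v′) likewise in G′. Projecting and lifting walks shows that π maps I(v′) onto I(v) and R(v′) onto R(v).

Moreover, π is injective on R(v′). Suppose that x′ and x″ in R(v′) have the same image. Join each to v′ by a walk whose interior vertices lie in D′. The combined walk from x′ to x″ projects to a closed walk with at most two visits outside D, namely at its base point and at v. By lemma 3(a), x′ = x″.

So π is a bijection from R(v′) to R(v). It preserves methods, past histories, and who is frozen, and it preserves the ordered list of neighbors of every member of I(v′). If we identify seeds along this bijection, the two frozen processes agree on these sets at every stage. The claim follows.

By a union bound, with probability greater than 1/2 no B_{v′} occurs. In that case, by lemma 2, the true process after h′ equals the frozen one, and its holdouts are exactly D′. QED

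**Proof of theorem 3.** We define the methods and then verify their properties in four steps. Choose positive integers ℓ_j with ∑_j 2^{−ℓ_j} ≤ ε.

The description uses private coins. It defines a method in the official sense: at each history, use the conditional distribution of the scientist's next action, given that her coins produced her recorded actions. This leaves the probability of every full history unchanged, in every network.

*Signals.* At stage 1, a scientist of type i performs the first action with probability 1/(i + 1) and the second otherwise. This only serves to make the k methods distinct. Later stages are divided into *epochs* j = 1, 2, …. Epoch j is divided into *slots* of j + 1 stages, and the number of slots depends only on j.

In each epoch a scientist has a *default* action, initially the first action. In a slot she either performs her default throughout or *tries* an action. To try an action, she performs it at one uniformly chosen stage of the slot and performs her default at the others.

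She sends the bit 1 by trying an action other than her default, and the bit 0 by keeping to her default. Her neighbors read a 1 exactly when her actions in the slot are not all the same. Each message below comes from a finite set depending on j and is coded as a nonzero string of fixed length. A string of zeros means silence.

*Proposals.* A scientist's *leading action* is the one with the highest average among her own outcomes so far. Untried actions have average zero, and ties are broken in a fixed order. Her neighbors can compute her leading action.

A *proposal* is either *blank* or consists of a pattern (G₀, D₀) in 𝒞, on a vertex set {1, …, n}, together with a vertex of G₀, called a *position*. Fix a distribution q that gives each of these countably many proposals positive probability.

*The epoch.* Everyone begins epoch 1 *alarmed*. Epoch j has five phases. A scientist keeps to her default unless told otherwise.

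1. *Alarm.* In each of j slots, alarmed scientists send 1, and anyone who reads a 1 becomes alarmed. Those alarmed at the end are *fresh* in this epoch. A scientist is *active* if she is fresh or if her latest declared position lies in her declared set D₀.

2. *Testing.* Each active scientist tries every action, one per slot.

3. *Declaration.* Each fresh scientist draws a proposal from q, replacing it by blank if its network has more than j vertices. She *declares* it by sending it together with her leading action. That action becomes her default from the next epoch on.

4. *Comparison.* Each fresh scientist sends ℓ_j new fair random bits, and the others send zeros. A scientist's *tag* consists of these bits and one more, which records whether her outcome at the first stage of the epoch was zero. Each scientist starts a new *table*, containing the pair (latest declared position, tag) for herself and for each neighbor who has such a position. In each of j rounds, active scientists send their tables, and everyone adds the pairs she reads to her own table.

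5. *Check.* A scientist g *passes* if her latest declaration names a pattern (G₀, D₀), a position x, and an action b such that the following hold.
   - **(C1)** Position x has g's type. Her neighbors' latest declarations were made in the same epoch as hers and name the same pattern and action. Their positions are the neighbors of x in G₀, each occurring once.
   - **(C2)** Each member of N[g] whose position lies in D₀ performed every action in this epoch's testing phase and now has leading action b.
   - **(C3)** Her table does not contain two different tags for one position.

   She begins the next epoch alarmed exactly when she does not pass.

An outsider's behavior is decoded by the same rules. A malformed nonzero declaration is read as blank, and a malformed table as empty. Note that an inactive user of M performs her default throughout the epoch.

*Step 1: convergence.* In any network, with any methods, let H be a nonempty connected set of users of M. Assume one of the following:

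(i) H is the whole network;

(ii) H contains every type, and the holdout sets in 𝒞 are guarding;

(iii) the holdout sets in 𝒞 are dominating.

We show that almost surely every member of H eventually has default a\*.

Suppose first that some member of H declares infinitely often. Whenever she declares, each of her neighbors in H either declares in the same epoch or fails the check and declares in the next. As H is connected, all its members declare infinitely often, and so all try every action infinitely often. By lemma 1, their leading actions are eventually a\*. Hence so are their defaults.

Suppose instead that all members of H declare only finitely often. Then from some epoch on they all pass every check. By (C1), the final declarations in N[H] were made in one epoch and name one pattern (G₀, D₀) and one action b. Let π assign these scientists their final positions. For each g in H, the map π preserves g's type and sends N[g] bijectively to N[π(g)].

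In case (i), π is a covering of G₀, and D₀ is nonempty. In case (ii), π(H) is a team in G₀, and D₀ is guarding. In case (iii), D₀ is dominating. In each case, some v in N[H] has her position in D₀. By (C2), v performs every action in every late epoch and ends each such epoch with leading action b. Lemma 1 applies whatever method v uses, so b = a\*.

At any stage of epoch j, a member of H departs from her default with probability at most 1/(j + 1). The probability that her default is wrong tends to zero, so she converges. Case (i) gives IC and GIC, case (ii) gives GUC, and case (iii), with H a single scientist, gives UC.

For the remaining steps, fix a state and a typed network G with vertices 1, …, n, in which everyone uses M.

*Step 2: almost surely there are only finitely many declarations.* If anyone is fresh in an epoch j ≥ n, then someone began that epoch alarmed, and the alarm reaches everyone.

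Fix a pattern (G, D) in 𝒞. Call an epoch *lucky* if everyone declares this pattern, with her own vertex as her position. Given the past, an epoch j ≥ n that someone begins alarmed is lucky with a fixed positive probability.

Suppose that there are infinitely many declarations. By the conditional Borel-Cantelli lemma, there are almost surely infinitely many lucky epochs. Everyone also tries every action infinitely often, so all leading actions equal a\* from some stage on. Take a lucky epoch that begins after that stage.

Everyone passes in this epoch and, by induction, in every later one. Condition (C1) holds because the declarations are accurate and agree. Condition (C2) holds because the members of D remain active. Condition (C3) holds because different scientists have different positions and tables contain only true pairs. So no one declares again, which is a contradiction.

*Step 3: the realized pattern.* By steps 1 and 2, almost surely everyone makes her final declaration in the same epoch J. These declarations name a\* and a pattern (G₀, D₀) in 𝒞 with at most J vertices, and they define a covering π: G → G₀. After epoch J, the members of π⁻¹(D₀) try every action in every epoch, and the others always perform a\*. So the holdouts are exactly π⁻¹(D₀).

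We use the following observation. Suppose that π fails to preserve a cycle Z, and let x and y be distinct vertices of Z. One circuit of Z then lifts to a path between distinct scientists x′ and x″ who both have position x. The path has length at most J and passes through a scientist y′ with position y.

Consider an epoch j ≥ J in which all interior vertices of this path, except perhaps y′, are active. The tags of x′ and x″ are entered under position x by their neighbors on the path, and both entries reach y′ within j rounds. Thus *if y′ passes, then x′ and x″ have the same tag.*

Now suppose that Z has at most two vertices outside D₀. Choose x and y to include those vertices. Then x′ and x″ have equal tags in every epoch after J. But by (A2), for any two scientists, the conditional probability that exactly one gets outcome zero at the start of an epoch is bounded below by a positive constant. So almost surely every two scientists have different tags infinitely often. Hence π almost surely preserves every such cycle, and the realized pattern is an unfolding of (G₀, D₀).

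For part (b), let W_j be the event that everyone declares in epoch j, the declarations define a covering that is not an isomorphism, and everyone passes in that epoch. By lemma 3(b), applied with all vertices in D, such a covering fails to preserve some cycle. Since everyone is active in epoch j, the relay argument above forces two distinct scientists to have the same tag.

These two scientists can be chosen as a function of the declarations, which precede the ℓ_j random bits. Therefore P(W_j) ≤ 2^{−ℓ_j}. With probability at least 1 − ε no W_j occurs, and then the final covering is an isomorphism. This proves (b).

*Step 4: every member of 𝒞 is possible.* Take any (G, D) in 𝒞. Draw all proposals in advance, independently of the outcome lists of lemma 1. Choose J ≥ n such that the event S_J of that lemma has positive probability.

With positive probability, S_J occurs, all proposals for epochs before J are blank, and the proposals for epoch J are the lucky ones for (G, D). Then everyone is fresh in each of the first J epochs. So everyone has tried each action at least J times before declaring in epoch J, and all leading actions are a\* from then on. As in step 2, no one declares again, and the holdouts are exactly D.

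By theorem 2, all unfoldings of (G, D) are possible too. Together with step 3, this proves (a). QED

**Proof of theorem 4.** The lower bounds follow from theorem 1. For attainment, apply theorem 3 with 𝒞 consisting of the patterns whose holdout sets are, respectively, singletons, smallest guarding sets, and smallest dominating sets.

On a ring with types in rotation, the minimal teams are the arcs of k scientists. So a set is guarding exactly when it meets every arc of min(k + 2, n) scientists. It is dominating exactly when it meets every arc of three. This gives the last column. QED

**Proof of theorem 5.** Let M′ be a nonempty subcollection, assumed proper in case (a). Form a path from the following pieces, in order:

- a segment H with one user of each method in M′;
- a scientist w who uses a method in M′;
- one user of each method in M outside M′;
- a scientist w′ who uses a method in M′;
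- a segment H′ with one user of each method in M′.

In case (a), some type occurs only once, so τ = 1. In both cases, therefore, a pattern with at most one holdout is possible on this path.

The sets N[H] = H ∪ {w} and N[H′] = H′ ∪ {w′} are disjoint. So one of them, say N[H], contains no holdout of that pattern. Theorem 1 supplies scripts, lying outside M, against which the members of H fail to converge. Since w follows a script, deleting everyone beyond w does not affect H.

Thus M′ is not GUC, and the only outsider is w, who has one neighbor. Taking M′ = {m} shows that m is not UC. QED

**Proof of theorem 6.** If a pattern on a ring has at least three nonholdouts, then repeating the ring r times gives an unfolding with r times as many holdouts. We use this with theorem 2.

(a) A single holdout on a large ring yields two holdouts, with positive probability, on the doubled ring.

For τ, take a ring with types in rotation whose size n is large, divisible by k, and not divisible by k + 2. A pattern with ⌈n/(k + 2)⌉ holdouts, repeated k + 2 times, has more than n holdouts. The larger ring has τ = n.

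For γ, take any large typed ring whose size n is not divisible by three. A pattern with ⌈n/3⌉ holdouts, repeated three times, has more than n holdouts. The larger ring has γ = n.

(b) Suppose that some typed ring, of size n, has a possible pattern with at least three nonholdouts. That pattern has a holdout by theorem 1, and repeating it r times proves the claim. If there is no such ring, every typed ring of size 3kr has at least 3kr − 2 ≥ r holdouts, and we take n = 3k.

For the converse, let 𝒞 contain the patterns with one holdout on networks of size at least 1/δ, and the patterns in which everyone is a holdout on smaller networks. By lemma 3(b), the latter have no proper unfoldings. Unfolding preserves the proportion of holdouts, so theorem 3(a) gives the result.

(c) Suppose that such a collection exists, and let G belong to ℱ. Some pattern (G, {c}) is possible. Its proper unfoldings are possible and have at least two holdouts, so their networks are not in ℱ.

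Conversely, let 𝒞 contain all patterns (G, {c}) with G in ℱ that satisfy the stated condition. On networks outside ℱ, let it contain the pattern in which everyone is a holdout. By lemma 3(b) and theorem 3(a), every possible pattern on a member of ℱ then has exactly one holdout.

(d) Let 𝒞 consist of the patterns whose holdout sets are smallest connected dominating sets. By lemma 3(b), these have no proper unfoldings, so the UC methods of theorem 3 realize one almost surely. Every connected graph has a connected dominating set of size at most 3γ(G) − 2 (Duchet and Meyniel 1982). QED

### Lemmas.

For the first lemma, generate outcomes from independent *lists*, one for each scientist and action. The entries of a list are independent draws from that action's outcome distribution. The i-th entry is the outcome the scientist receives the i-th time she performs the action.

**Lemma 1.** Let S_J be the event that, for every scientist, the average of any initial segment of length at least J of her list for a\* exceeds the average of any such segment of any of her other lists. Then P(S_J) tends to one. In particular, almost surely, any scientist who performs every action infinitely often has leading action a\* from some stage on, whatever methods are used.

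*Proof.* There are finitely many lists. By (A1) and the strong law of large numbers, the increasing events S_J have a union of probability one. QED

For the second lemma, generate the process after a full history from independent *seeds*, one per scientist. A seed supplies two independent uniform random numbers at each stage. The first selects an action from the distribution prescribed by the scientist's method, and the second selects the outcome of the action she performs.

Fix an action a\*. In a *frozen process*, certain scientists are made to perform a\* whatever their methods select. Such a scientist *rebels* if at some stage her method, applied to her history in that process and to her seed, selects another action.

**Lemma 2.** Run the true process and a frozen process from the same full history with the same seeds. The frozen scientists always perform a\* in the true process if and only if none of them rebels in the frozen process. In that case the two processes coincide.

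*Proof.* By induction on stages, the processes agree until the first rebellion, if there is one. At that stage the rebel performs an action other than a\* in the true process. QED

**Lemma 3.** Suppose that a covering π: G′ → G preserves every cycle with at most two vertices outside D.

(a) Every lift of a closed walk with at most two visits outside D is closed. The common first and last vertex counts as one visit.

(b) If D is connected and dominating, and in particular if D contains every vertex, then π is an isomorphism.

*Proof.* (a) Use induction on the length L of the closed walk v₀, …, v_L. Lengths zero and two are immediate from the definition of a covering. If L ≥ 3 and v₀, …, v_{L−1} are distinct, the walk is a cycle, and the hypothesis applies.

Otherwise vᵢ = v_j for some i < j < L. The part from vᵢ to v_j is a shorter closed walk, and so is the walk obtained by removing that part. Each has at most two visits outside D, so each has only closed lifts. Hence so does the original walk.

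(b) Take a spanning tree of the subgraph on D, and attach every other vertex to it as a leaf. Lift the resulting spanning tree T of G to a copy T′ in G′.

An edge of G outside T closes a cycle with T in which only the endpoints of that edge can lie outside D. This cycle is preserved, so the edge lifts to an edge between the corresponding vertices of T′. Thus every neighbor of a vertex of T′ lies in T′. Since G′ is connected, T′ contains all its vertices, and π is an isomorphism. QED
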